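\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{tcolorbox}

\def\NP{\textsf{NP}}
\def\P{\textsf{P}}
\def\cost{\textsf{cost}}
\def\sav{\textsf{sav}}
\def\OPT{\textsf{OPT}}
\def\fixedenvymin{\textsc{Temporal-EnvyMin}}
\def\variableenvymin{\textsc{Temporal-EnvyMin-Seq}}
\def\ILF{\textsc{Identical-Lowest-First}}
\DeclareMathOperator{\spr}{spr}
\tcbset{size=small,top=1mm,bottom=1mm,middle=1mm}

\begin{document}
\title{A Tight Approximation Threshold for Cumulative Envy in Sequencing Goods under Identical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Approximation Threshold for Cumulative Envy}
\institute{}
\maketitle

\begin{abstract}
When indivisible goods are handed out one at a time, the \emph{cumulative maximum envy} of Goldberg, Robinson and Teh adds up the largest envy present after each round. We determine how well it can be approximated when $n$ agents have identical additive valuations and the algorithm chooses the order of the goods. We show that the sorted greedy algorithm has approximation ratio exactly $1+\frac{1}{2n-2}$ for every $n\ge2$; for $n\ge 3$, the previous guarantee was $1+\frac1{n-1}$. Our main result is a matching lower bound. When $n$ is part of the input, it is NP-hard to achieve ratio $1+\frac{1-\varepsilon}{2n-2}$ for any fixed $\varepsilon\in(0,1)$, even with values written in unary. The same reduction shows that an additive error of $(1-\varepsilon)V_{\max}/2$ is NP-hard to achieve, where $V_{\max}$ is the largest value of a good. The multiplicative lower bound needs $n$ to grow, since we also give a PTAS. Finally, for a fixed arrival order and identical valuations, we prove weak NP-completeness for every fixed $n\ge2$, which answers a question of Goldberg et al.
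\end{abstract}

\section{Introduction}
Envy can rarely be eliminated when indivisible goods are divided, so it is natural to ask how small it can be made. Lipton et al.~\cite{lipton} studied this question for the final allocation. If the goods are handed out over time, the agents also have to live with every intermediate allocation. This concern underlies \emph{temporal fair division}~\cite{cookson,elkind}, where all goods are known at the outset and each prefix of the allocation is judged.

Goldberg, Robinson and Teh~\cite{grt} recently gave this model an optimization objective. If $c_t$ is the largest envy between two agents after $t$ of the $m$ goods have been allocated, the \emph{cumulative maximum envy} is $c_1+\dots+c_m$. For a prescribed arrival order, they rule out every constant approximation factor unless $\P=\NP$, already for identical valuations. Their reduction ends with many zero-valued goods, so that any leftover envy is paid for many times.

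The picture changes when the algorithm may also choose the order. Zero-valued goods can then be released first, at no cost. For identical valuations, Goldberg et al.\ analyze the algorithm \ILF{}, which releases the goods from least to most valuable and gives each to a currently poorest agent. They prove a tight ratio of $3/2$ for two agents. For $n\ge3$ agents, they place its ratio between $1+\frac1{2n-2}$ and $1+\frac1{n-1}$. They also bound its additive error by $(1-\frac1n)V_{\max}$, where $V_{\max}$ is the largest value of a good. Their lower bound for general algorithms in this model is weak NP-hardness of exact optimization, which leaves room even for an FPTAS.

We ask how far these guarantees can be improved. It turns out that the excess over $1$ in the ratio can be halved without changing the algorithm, and that no polynomial-time algorithm reduces it by a further constant factor for all $n$, unless $\P=\NP$.

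\subsection{Our Contributions}
All of our results concern identical additive valuations.

Section~\ref{sec:hard} contains the lower bounds. For the model in which the order is chosen and $n$ is part of the input, Theorem~\ref{thm:hard} shows that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to achieve either
\[
\text{ratio }\ 1+\frac{1-\varepsilon}{2n-2}
\qquad\text{or}\qquad
\text{additive error }\ \frac{1-\varepsilon}{2}\,V_{\max}.
\]
The values in the reduction are positive and polynomially bounded, so the problem is strongly NP-hard and has no FPTAS unless $\P=\NP$. For a fixed order, Goldberg et al.\ conjectured that there is no polynomial-time exact algorithm for a constant number of agents. Theorem~\ref{thm:fixed} proves this for every fixed $n\ge2$, assuming $\P\ne\NP$.

Section~\ref{sec:alg} shows that the multiplicative lower bound is tight. We prove that \ILF{} has ratio exactly $1+\frac1{2n-2}$ for every $n\ge2$ (Theorem~\ref{thm:greedy}). We then give a PTAS for the model in which the order is chosen (Theorem~\ref{thm:ptas}). Thus the greedy ratio can be beaten for each fixed $n$, although its excess is asymptotically the best possible for a single polynomial-time algorithm.

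Both sides of the threshold come from the \emph{saving} of a solution, which is the total value of the goods minus the cost. The greedy algorithm always obtains half of the optimal saving, and any larger constant fraction is NP-hard to obtain.

\subsection{Related Work}
We discuss the three closest lines of research.

\medskip\noindent
\textbf{Temporal Fair Division.}
Cookson et al.~\cite{cookson} and Elkind et al.~\cite{elkind} ask when relaxations of envy-freeness can hold at every prefix. Choi and Li~\cite{choi} and Amanatidis et al.~\cite{amanatidis} allow limited changes to the arrival order. The objective that we study, the greedy algorithm for it, and the example that attains the ratio $1+\frac1{2n-2}$ are due to Goldberg et al.~\cite{grt}. Our identity~\eqref{eq:identity} is their proof of the bound $\OPT\ge(1-\frac1n)v(G)$ with the slack retained. To our knowledge, their bounds were the best available for the questions considered here.

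\medskip\noindent
\textbf{Offline Envy and Load Balancing.}
Under identical valuations, the final maximum envy is the difference between the largest and smallest loads on identical machines. The algorithm of Lipton et al.~\cite{lipton} keeps it at most $V_{\max}$. Buchem et al.~\cite{buchem} approximate its minimum within an additive $\varepsilon V_{\max}$ in polynomial time, for every fixed $\varepsilon>0$ and any number of machines. Theorem~\ref{thm:hard} shows that cumulative envy has no such additive scheme unless $\P=\NP$.

\medskip\noindent
\textbf{Ordering and Interval Problems.}
Dobler and N\"ollenburg~\cite{dobler} prove that ordering signed numbers to minimize the sum of the absolute prefix sums is strongly NP-hard. In our terms, this is the two-agent problem with the recipients prescribed. They also reduce from numerical matching, but for exact optimization, whereas we need a gap that survives free choice of the recipients. Our use of digits to control which goods fit together is the standard technique of Garey and Johnson~\cite{gj}. One selection step in our analysis of the greedy algorithm is a special case of known results on kernels in interval digraphs~\cite{prisner,francis}.

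\section{Preliminaries}\label{sec:prelims}
Write $[z]:=\{1,\dots,z\}$. There are $n\ge2$ agents and a set $G$ of $m$ goods, and all agents share a nonnegative additive valuation $v$. A \emph{solution} consists of an order $\pi=(g_1,\dots,g_m)$ of $G$ and a sequence $S\in[n]^m$ naming the recipient in each round. The \emph{load} of an agent is the value of the goods she has received so far. Let $U_t$ and $L_t$ be the largest and smallest loads after round $t$, with $U_0=L_0=0$. The maximum envy after round $t$ is $c_t:=U_t-L_t$. We define
\[
\cost(S,\pi):=\sum_{t=1}^m c_t
\qquad\text{and}\qquad
\sav(S,\pi):=v(G)-\cost(S,\pi).
\]
Let $\OPT$ be the least cost of a solution, and let $\sav^*:=v(G)-\OPT$.

If the recipient of $g_t$ has load $a_t$ before round $t$ and load $b_t$ after it, we call $[a_t,b_t]$ the \emph{interval} of $g_t$. The endpoints of an agent's intervals are her \emph{breakpoints}. The \emph{waste} of round $t$ is
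\[
\omega_t:=(a_t-L_{t-1})+(U_t-b_t)=U_t-L_{t-1}-v(g_t).
\]
Both bracketed terms are nonnegative. Let $W:=\sum_t\omega_t$. Summing the equations $c_t=v(g_t)+\omega_t-(L_t-L_{t-1})$ gives
\begin{equation}\label{eq:identity}
\sav(S,\pi)=L_m-W\le \frac{v(G)}{n}.
\end{equation}

We call $g_t$ \emph{tight} if $\omega_t=0$. An interval $[a,b]$ is \emph{nested} in $[a',b']$ if $a'<a$ and $b<b'$. Note that both inequalities are strict.

\begin{lemma}\label{lem:nest}
\begin{enumerate}
\item[(a)] The interval of a tight good starts at or below $L_m$ and is not nested in the interval of any good.
\item[(b)] Suppose that all values are positive and that each agent is given an ordered bundle, which determines the intervals. If no interval is nested in another and none starts above the smallest bundle value, then some solution with these intervals has $W=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $g_t$ is tight, then $a_t=L_{t-1}\le L_m$ and $b_t=U_t$. Every earlier interval ends at or below $U_t$, and every later one starts at or above $L_{t-1}$.

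(b) Release the goods in order of their left endpoints, breaking ties by right endpoints. This respects the order within each bundle. Since there is no nesting, the right endpoints are nondecreasing, so $U_t=b_t$. Just before round $t$, each agent's load is either the start of her next interval or her final load, and so is at least $a_t$. Hence $L_{t-1}=a_t$. \qed
\end{proof}

The following instance of Goldberg et al.~\cite{grt} is the starting point of our reduction.

\begin{example}\label{ex:basic}
Take two goods of value $1$ and $n-1$ goods of value $2$. If one agent receives both unit goods and every other agent receives one good, the intervals are $[0,1]$, $[1,2]$ and copies of $[0,2]$. By Lemma~\ref{lem:nest}(b), a saving of $2$ is attainable, and by~\eqref{eq:identity} it is optimal. \ILF{} gives the unit goods to different agents and saves only $1$. The two costs are $2n-2$ and $2n-1$.
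\end{example}

\section{Intractability Results}\label{sec:hard}
We consider the following decision problem from~\cite{grt}.
\begin{tcolorbox}[title=\variableenvymin{} (identical valuations)]
The input consists of $n$, the values of the goods in $G$, and an integer $\Gamma$. Decide whether $\OPT\le\Gamma$.
\end{tcolorbox}

\begin{theorem}\label{thm:hard}
Let valuations be identical and let $n$ be part of the input. Then \variableenvymin{} is strongly \NP-complete. Moreover, for each fixed $\varepsilon\in(0,1)$, none of the following guarantees can be achieved in polynomial time unless $\P=\NP$, even if the values are positive integers written in unary:
\begin{enumerate}
\item[(i)] $\cost(S,\pi)\le\bigl(1+\frac{1-\varepsilon}{2n-2}\bigr)\OPT$;
\item[(ii)] $\cost(S,\pi)\le\OPT+\frac{1-\varepsilon}{2}V_{\max}$;
\item[(iii)] $\sav(S,\pi)\ge\frac{1+\varepsilon}{2}\,\sav^*$.
\end{enumerate}
\end{theorem}

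The reduction uses small goods and big goods. The big goods imitate Example~\ref{ex:basic}. Their full saving is available only if the small goods first bring almost all agents to exactly the same load, without nesting. Since a solution can afford waste in some rounds, this task has to remain hard when some goods and agents are ignored. We therefore take many copies of a single set of small goods. Copying an ordinary partition instance would allow fractional solutions, but here we can exclude them, because inconsistent choices in two copies create nested intervals.

\subsection{The Small Goods}
An instance of \textsc{Numerical 3-Dimensional Matching} (N3DM) consists of an integer $T$ and positive integers $\alpha_i,\beta_i,\gamma_i<T$ for $i\in[q]$, with total sum $qT$. It is a yes-instance if there are permutations $\rho,\tau$ of $[q]$ with $\alpha_i+\beta_{\rho(i)}+\gamma_{\tau(i)}=T$ for all $i$. This problem is NP-complete even when $T$ is bounded by a polynomial in $q$~\cite[Problem SP16]{gj}.

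Given such an instance, let $K:=100qT$ and write
\[
\langle d_1,d_2,d_3,d_4,d_5\rangle:=d_1K^4+d_2K^3+d_3K^2+d_4K+d_5,
\]
where digits may be negative. The set $F$ contains five goods for each $i\in[q]$:
\begin{align*}
v(x_i)&=\langle 51,\,i,\,0,\,0,\,1\rangle, &
v(z_i)&=\langle 46,\,-i,\,2\alpha_i,\,0,\,0\rangle,\\
v(y_i)&=\langle 11,\,0,\,\beta_i,\,\beta_i,\,-1\rangle, &
v(y'_i)&=\langle 11,\,0,\,\beta_i,\,-\beta_i,\,0\rangle,\\
v(u_i)&=\langle 36,\,0,\,2\gamma_i-2T,\,0,\,0\rangle.
\end{align*}
It also contains six \emph{ruler goods}, one of value $30K^4$ and five of value $25K^4$. Let $Z:=155K^4$, and observe that $v(F)=(q+1)Z$.

A \emph{row} is a sequence of copies of goods from $F$ with total value $Z$. It divides $[0,Z]$ into consecutive intervals. A family of rows is \emph{compatible} if none of its intervals is nested in another. Equivalently, no interval has two breakpoints of one row in its interior.

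\begin{lemma}\label{lem:gadget}
Let $R$ be a positive integer, and take $R$ copies of $F$.
\begin{enumerate}
\item[(a)] For a yes-instance of N3DM, these goods can be partitioned into a compatible family of $(q+1)R$ rows.
\item[(b)] If a compatible family of disjoint rows leaves fewer than $R$ of these goods unused, then the N3DM instance is a yes-instance.
\end{enumerate}
\end{lemma}
\begin{proof}
Every nonleading digit of a good has absolute value at most $K/50$. In particular, every good is worth more than $10K^4$, so a row has at most $15$ goods. In a sum of at most $15$ goods, taken digit by digit, the nonleading digits have absolute value at most $0.3K$. Such sums, and $Z$, therefore compare lexicographically, and they are equal only if all their digits agree.

(a) Use $R$ copies of the row $(x_i,y_{\rho(i)},u_{\tau(i)},y'_{\rho(i)},z_i)$ for each $i$. Add $R$ copies of the row of six ruler goods with the largest good first. The first two digits of the interior breakpoints of row $i$ are
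\[
(51,i),\quad(62,i),\quad(98,i),\quad(109,i).
\]
The interior breakpoints of the ruler row have leading digits $30,55,80,105,130$. Hence any two rows have either identical or strictly alternating interior breakpoints, and the family is compatible.

(b) We determine the contents of the rows, then their order, and then extract a matching.

\paragraph{Contents.}
The digits of a row add up to $(155,0,0,0,0)$. By the second digit, a row contains an $x$-good if and only if it contains a $z$-good. The fifth digit links $x$-goods to $y$-goods in the same way, and the fourth links $y$-goods to $y'$-goods. By the third digit, a $u$-good is present if and only if a $z$-, $y$- or $y'$-good is present. So a row contains all five kinds or none.

If it contains none, it consists of one large and five small ruler goods, since this is the only way to write $155$ as a sum of $30$s and $25$s. We call it a \emph{ruler row}. Otherwise, since $51+46+11+11+36=155$, it contains exactly one good of each kind and nothing else. We call it a \emph{matching row}. By the second digit, its $x$- and $z$-goods have the same index $i$. By the fourth, its $y$- and $y'$-goods encode the same number $\beta$. By the third, the number $\gamma$ encoded by its $u$-good satisfies
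\begin{equation}\label{eq:triple}
\alpha_i+\beta+\gamma=T.
\end{equation}

\paragraph{Order.}
Fewer than $R$ goods are unused, so the family contains a ruler row. Fix one, and let $A_1<\dots<A_5$ be the leading digits of its interior breakpoints. Then $A_j\in\{25j,25j+5\}$. Let $B_1<\dots<B_4$ be the corresponding digits of any matching row. Its goods all have leading digit $1$ modulo $5$, so $B_j\equiv j\pmod5$, and no $B_j$ equals any $A_k$. By compatibility, each of the five intervals of the matching row has at most one ruler breakpoint in its interior. Hence each has exactly one, and
\[
A_j<B_j<A_{j+1}\qquad\text{for } j\in[4].
\]
In particular, $B_1>25$ and $50<B_2<80$. Since $36+11<50$ and $36+46>80$, the row begins with leading digits $(51,11)$ or $(46,11)$. The same argument applies from the right end. The leading digits of the row are therefore $(51,11,36,11,46)$ or the reverse.

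In the first case, $51=B_1<A_2$, so the large ruler good is among the first two goods of the fixed ruler row. In the second case, by symmetry, it is among the last two. These cannot both hold, so all matching rows have the same direction. After reversing every row if necessary, each matching row begins with its $x$-good.

\paragraph{Consistency.}
By~\eqref{eq:triple}, the $u$-good of a matching row with index $i$ and number $\beta$ has the interval
\[
\bigl[\,\langle62,\,i,\,\beta,\,*,\,*\rangle,\ \langle98,\,i,\,-\beta-2\alpha_i,\,*,\,*\rangle\,\bigr].
\]
If two rows had the same $i$ and different numbers $\beta$, the interval with the larger $\beta$ would be nested in the other. Thus all rows with index $i$ use the same number $\beta(i)$, and by~\eqref{eq:triple} the same number $\gamma(i)$.

Fewer than $R$ of the $x$-goods are unused. So for each nonempty $I\subseteq[q]$, more than $R(|I|-1)$ rows have an index in $I$. In particular, every index occurs. A number that appears $k$ times in the list $\beta_1,\dots,\beta_q$ is encoded by $Rk$ of the $y$-goods, and therefore equals $\beta(i)$ for at most $k$ indices $i$. It follows that $\beta(1),\dots,\beta(q)$ is a rearrangement of $\beta_1,\dots,\beta_q$. The same holds for $\gamma$, so~\eqref{eq:triple} gives a solution of the N3DM instance. \qed
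\end{proof}

\subsection{The Big Goods}
We now prove Theorem~\ref{thm:hard}. Membership in \NP{} is immediate. Set
\[
H:=\lceil20/\varepsilon\rceil Z,\qquad R:=100H^2Z,\qquad n:=(q+1)R.
\]
The \emph{small} goods are $R$ copies of $F$. Each is worth less than $Z$, and together they are worth $nZ$. The \emph{big} goods are
\begin{itemize}
\item $n-12H$ \emph{full goods} of value $2H$;
\item $18H$ \emph{short halves} of value $H$;
\item $6H$ \emph{long halves} of value $H+4Z$.
\end{itemize}
For fixed $\varepsilon$, all of these numbers are polynomial in $q$. We have $H\ge20Z$, $V_{\max}=2H$, $n-1\ge24H$, and
\begin{equation}\label{eq:total}
v(G)=n(2H+Z)+24HZ\le n(2H+2Z).
\end{equation}

\begin{lemma}\label{lem:gap}
For a yes-instance of N3DM, $\sav^*\ge2H+Z$. For a no-instance, $\sav^*\le H+19Z$.
\end{lemma}
\begin{proof}
($\Rightarrow$) For a yes-instance, start each agent's bundle with one row from Lemma~\ref{lem:gadget}(a). Then give a full good to each of $n-12H$ agents, two short halves to each of $6H$ agents, and a short half followed by a long half to each of the other $6H$ agents. The new intervals are the translates by $Z$ of
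\[
[0,2H],\qquad[0,H],\qquad[H,2H],\qquad[H,2H+4Z].
\]
No interval is nested in another, and all of them start below the smallest bundle value $2H+Z$. Lemma~\ref{lem:nest}(b) and~\eqref{eq:identity} give a saving of $2H+Z$.

($\Leftarrow$) Suppose that a solution has saving $L_m-W>H+19Z$. We show that the N3DM instance is a yes-instance. By~\eqref{eq:total},
\begin{equation}\label{eq:W}
W<L_m\le2H+2Z<3H.
\end{equation}

\paragraph{Step 1: The big goods of each agent are one full good or two halves.}
Suppose that the big goods of some agent $i$ are worth at most $H+4Z$. Fix an agent $j$ whose small goods are worth at most $Z$; one exists by averaging.

Consider the rounds $t$ in which $i$ receives a small good. Those with $\omega_t\ge Z$ have $v(g_t)\le\omega_t$, so they contribute at most $W$ to her load. In each of the others, $U_t-L_{t-1}=v(g_t)+\omega_t<2Z$. The range $[L_{t-1},U_t]$ contains both the interval of $g_t$ and the current load of $j$. That load is less than $L_m+2Z<3H$, so $j$ has received at most two big goods so far. Their total value $h$ is therefore one of at most three numbers. The load of $j$ lies in $[h,h+Z]$, and so the interval of $g_t$ lies in $[h-2Z,h+3Z]$. Since the intervals of $i$ have disjoint interiors, these rounds contribute at most $15Z$ to her load. Altogether $L_m\le H+19Z+W$, a contradiction.

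Thus every agent has a full good or at least two halves. If a full good counts as two halves, there are exactly $2(n-12H)+24H=2n$ halves. This proves the statement of Step~1.

\paragraph{Step 2: Three reference intervals.}
Call an agent \emph{clean} if all her goods are tight. Waste is integral, so by~\eqref{eq:W} fewer than $3H$ goods are not tight, and fewer than $3H$ agents are not clean.

At least $n/2$ agents hold a full good, so one of them has small goods worth at most $2Z$. Her full good has an interval $J=[\theta,\theta+2H]$ with $0\le\theta\le2Z$. By Lemma~\ref{lem:nest}(a),
\begin{equation}\label{eq:one}
\text{a clean agent has at most one breakpoint in the interior of $J$.}
\end{equation}

Consider a clean agent with two halves. If her first half started above $\theta$, her first breakpoint above $\theta$ would be at most $\theta+Z$. It would be followed by another that is at most $\theta+H+5Z$, contrary to~\eqref{eq:one}. So her first half starts at or below $\theta$. It ends in $[H,\theta+H+4Z]$, which lies in the interior of $J$. By~\eqref{eq:one}, her next good must reach $\theta+2H$. That good is worth at least $H-4Z>Z$, so it is her second half. Hence her two halves are consecutive and cover $J$.

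At least $6H$ agents hold two short halves, so one of them is clean. Her halves have total length $2H$, so their intervals are exactly
\[
J_1=[\theta,\theta+H]\qquad\text{and}\qquad J_2=[\theta+H,\theta+2H].
\]
At least $3H$ agents hold a long half, so one of them is clean as well. Let $J_3$ be the interval of her second half. It starts below $\theta+2H$, and it ends at or above $2H+4Z>\theta+2H+Z$.

\paragraph{Step 3: Almost all agents fill $[0,\theta]$ with their small goods.}
Call an agent \emph{regular} if she is clean and holds a full good. Let that good start at $\theta'$. If $\theta'>\theta+Z$, she has two breakpoints in $(\theta,\theta+2Z]$, contrary to~\eqref{eq:one}. If $\theta<\theta'\le\theta+Z$, then $J_2$ is nested in $[\theta',\theta'+2H]$. If $\theta'<\theta$, then $J_1$ is nested in it. Both are impossible, because $J_1$ and $J_2$ belong to tight goods. Thus $\theta'=\theta$.

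She also receives nothing after her full good, since the next good would be small and its interval would be nested in $J_3$. The small goods of every regular agent therefore fill exactly $[0,\theta]$.

\paragraph{Step 4: Counting the remaining goods.}
Fewer than $3H+12H=15H$ agents are not regular. The tight goods of any one agent start at distinct integers in $[0,L_m]$, so there are at most $3H$ of them. The agents who are not regular thus hold fewer than $45H^2+3H\le48H^2$ goods in total.

Let $\xi<48H^2Z$ be the value of their small goods, and let $n'>n-15H\ge R$ be the number of regular agents. From $nZ=n'\theta+\xi$ we get
\[
n'\,|\theta-Z|=|(n-n')Z-\xi|<48H^2Z<n'.
\]
Since $\theta$ and $Z$ are integers, $\theta=Z$. So the small goods of the regular agents form disjoint rows. These rows are compatible by Lemma~\ref{lem:nest}(a), and they leave fewer than $48H^2<R$ small goods unused. Lemma~\ref{lem:gadget}(b) completes the proof. \qed
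\end{proof}

To finish the proof of Theorem~\ref{thm:hard}, let
\[
\Gamma:=v(G)-2H-Z=(n-1)(2H+Z)+24HZ\le(2n-2)(H+Z).
\]
By Lemma~\ref{lem:gap}, a yes-instance has $\OPT\le\Gamma$, and a no-instance has $\OPT\ge\Gamma+H-18Z$. Since $\varepsilon H\ge20Z$,
\[
H-18Z>(1-\varepsilon)(H+Z)\ge\max\Bigl\{\frac{1-\varepsilon}{2n-2}\,\Gamma,\ \frac{1-\varepsilon}{2}\,V_{\max}\Bigr\}.
\]
An algorithm with guarantee (i) or (ii) would therefore return a cost below $\Gamma+H-18Z$ exactly on the yes-instances. Likewise, $\frac{1+\varepsilon}{2}(2H+Z)>H+19Z$, so an algorithm with guarantee (iii) would return a saving above $H+19Z$ exactly on the yes-instances. \qed

\subsection{A Fixed Arrival Order}
In \fixedenvymin{}, the order $\pi$ is part of the input and only $S$ is chosen. For a fixed number of agents with identical integer valuations, Goldberg et al.~\cite{grt} give a pseudopolynomial algorithm and an FPTAS. A separate short reduction, given in Appendix~\ref{app:fixed}, shows that these cannot be replaced by an exact polynomial-time algorithm unless $\P=\NP$.

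\begin{theorem}\label{thm:fixed}
For every fixed $n\ge2$, \fixedenvymin{} is \NP-complete under identical valuations with integer values written in binary.
\end{theorem}

\section{Matching Approximation Guarantees}\label{sec:alg}
We return to the model in which the order is chosen. Recall that \ILF{} sorts the goods by nondecreasing value and gives each to an agent of minimum load. Let $w_1\ge\dots\ge w_m$ be the values in nonincreasing order, and define
\[
\Lambda:=\sum_{j=1}^{\lfloor m/n\rfloor}w_{jn}.
\]
The next lemma is implicit in the analysis of Goldberg et al.~\cite{grt}.

\begin{lemma}\label{lem:greedy}
The solution of \ILF{} has saving $L_m=\Lambda$ and final envy $c_m\le V_{\max}$.
\end{lemma}
\begin{proof}
Let $C_t:=0$ for $t\le0$ and $C_t:=C_{t-n}+v(g_t)$ for $t\in[m]$. The values are sorted, so $C_t$ is nondecreasing in $t$. By induction, the loads after round $t$ are $C_{t-n+1},\dots,C_t$. Each good thus goes to a poorest agent and makes her a richest agent, so $W=0$. Moreover, $L_m=C_{m-n+1}=\Lambda$ and $c_m\le C_m-C_{m-n}=V_{\max}$. \qed
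\end{proof}

The bound $\sav^*\le v(G)/n$ is too weak to compare $\sav^*$ with $\Lambda$: for $n-1$ unit goods, $v(G)/n$ is positive and $\Lambda=0$. We show instead that a load level can contribute positively to the saving only if the $n$ agents pass it in $n$ consecutive rounds.

\begin{theorem}\label{thm:greedy}
Under identical valuations, for every $n\ge2$, \ILF{} obtains a saving of at least $\sav^*/2$. Its worst-case approximation ratio for the cost is exactly $1+\frac1{2n-2}$.
\end{theorem}
\begin{proof}
Fix any solution $(S,\pi)$. We prove that $\sav(S,\pi)\le2\Lambda$.

For a level $x\ge0$, let $Q(x):=\{t\in[m]:a_t\le x<b_t\}$. These are the rounds in which an agent's load first exceeds $x$, so $|Q(x)|\le n$. Let $e(x)$ be the number of rounds $t\in[m]$ with $L_t\le x<U_t$. Then
\[
\sav(S,\pi)=\int_0^\infty\bigl(|Q(x)|-e(x)\bigr)\,dx.
\]
If $|Q(x)|<n$, some load never exceeds $x$, so every round of $Q(x)$ is counted by $e(x)$. If $|Q(x)|=n$, then $e(x)=\max Q(x)-\min Q(x)$. The integrand is therefore $1$ when $Q(x)$ consists of $n$ consecutive rounds, and at most $0$ otherwise. This settles the case $m<n$.

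Now let $M:=m-n+1\ge1$. For $p\in[M]$, let $Q_p:=\{p,\dots,p+n-1\}$, and let $d_p$ be the measure of $\{x:Q(x)=Q_p\}$. Set $d_p:=0$ for other integers $p$. Then
\begin{equation}\label{eq:window}
\sav(S,\pi)\le\sum_p d_p
\qquad\text{and}\qquad
v(g_t)\ge d_{t-n+1}+\dots+d_t\quad\text{for all }t\in[m].
\end{equation}
The second inequality holds because every level $x$ with $t\in Q(x)$ lies in the interval of $g_t$.

For each $p\in[M]$, choose a round $t(p)\in Q_p$ whose good has the least value, and call this value $\mu_p$. Let $I_p:=\{t(p)-n+1,\dots,t(p)\}$. This set of $n$ consecutive integers contains $p$, and~\eqref{eq:window} gives $\mu_p\ge\sum_{r\in I_p}d_r$.

\medskip\noindent
\textbf{Claim.} There is a set $P\subseteq[M]$ such that the sets $I_p$ with $p\in P$ cover $[M]$, and $I_p\cap P=\{p\}$ for all $p\in P$.

\smallskip
This is the fact about kernels mentioned in the introduction~\cite{prisner,francis}, and we give a direct proof. Set $r_1:=1$, and set $r_{i+1}:=t(r_i)+1$ as long as $r_i\le M$. This yields $r_1<\dots<r_k\le M<r_{k+1}$. The set $I_{r_i}$ contains the block $\{r_i,\dots,r_{i+1}-1\}$ and no later $r_j$. For $i=k,\dots,1$ in turn, put $r_i$ into $P$ unless it lies in $I_p$ for some $p$ already in $P$. Then $I_p\cap P=\{p\}$ for all $p\in P$. If $r_i$ is rejected because of $p$, then $I_p$ contains both $r_i$ and $p\ge r_{i+1}$, so it contains the whole block of $r_i$. All blocks are therefore covered, which proves the claim.

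\medskip
Write $P=\{p_1<\dots<p_h\}$. By the covering property,
\[
\sav(S,\pi)\le\sum_pd_p\le\sum_{j=1}^h\mu_{p_j}.
\]
The $n$ elements of $I_{p_{j+1}}$ lie strictly between $p_j$ and $p_{j+2}$, so $p_{j+2}-p_j>n$. Hence the sets $Q_{p_j}$ with odd $j$ are pairwise disjoint, and so are those with even $j$. In any family of disjoint $n$-element sets of goods, the $i$-th largest minimum value is at most $w_{in}$, because at least $in$ goods are worth that much. The odd terms and the even terms thus each add up to at most $\Lambda$, and $\sav(S,\pi)\le2\Lambda$.

By Lemma~\ref{lem:greedy}, the algorithm saves $\Lambda\ge\sav^*/2$. From~\eqref{eq:identity} we have $n\cdot\sav^*\le v(G)=\OPT+\sav^*$, that is, $\sav^*\le\OPT/(n-1)$. The cost of the algorithm is therefore
\[
v(G)-\Lambda\le\OPT+\frac{\sav^*}{2}\le\Bigl(1+\frac1{2n-2}\Bigr)\OPT.
\]
Example~\ref{ex:basic} attains this ratio. \qed
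\end{proof}

The gap in Theorem~\ref{thm:hard}(i) tends to zero as $n$ grows. This is unavoidable: one gets arbitrarily close to the optimum by choosing a constant number of final rounds exhaustively and treating all other goods greedily. The proof is in Appendix~\ref{app:ptas}.

\begin{theorem}\label{thm:ptas}
Under identical valuations, for every $\varepsilon\in(0,1)$, an order and an allocation sequence of cost at most $(1+\varepsilon)\OPT$ can be computed with $(mn)^{2^{O(1/\varepsilon)}}$ arithmetic operations.
\end{theorem}

\section{Conclusion}
For identical valuations and a freely chosen order, the sorted greedy algorithm has ratio exactly $1+\frac1{2n-2}$. Unless $\P=\NP$, no polynomial-time algorithm improves the term $\frac1{2n-2}$ by a constant factor for all $n$, although a PTAS exists. For a fixed order, exact optimization is NP-hard already for two agents with identical valuations.

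Two questions about the sequencing model remain. Our additive lower bound is tight only up to a factor of two: assuming $\P\neq\NP$, the best coefficient of $V_{\max}$ achievable in polynomial time lies between $1/2$ and $1$, and we do not know its value. Also, our reduction uses many agents, so it does not exclude an FPTAS for a fixed number of them.

\newpage
\appendix
\begin{center}
\Large\bf Appendix
\end{center}

\section{Omitted Proofs from Section~\ref{sec:hard}}
\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Membership in \NP{} is immediate. We reduce from the NP-complete problem \textsc{Partition}~\cite{gj}: given positive integers $x_1,\dots,x_q$, decide whether $\sum_i\tau_ix_i=0$ for some signs $\tau_i\in\{-1,1\}$.

\paragraph{Two agents.}
Let $X:=\sum_ix_i$ and $M_i:=100^{q-i+1}X$. For $i=1,\dots,q$ in turn, a block of six goods arrives, with values
\[
2M_i,\quad M_i+x_i,\quad4M_i,\quad M_i,\quad6M_i,\quad4M_i.
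\]
Thirteen zero-valued goods arrive last. We show that a cost of at most $\Gamma:=12\sum_iM_i$ is attainable exactly for the yes-instances.

An allocation gives each good a sign, and $c_t$ is the absolute value of the signed sum of the first $t$ values. Call a block with signs $\sigma_1,\dots,\sigma_6$ \emph{closed} if
\begin{equation}\label{eq:closed}
2\sigma_1+\sigma_2+4\sigma_3+\sigma_4+6\sigma_5+4\sigma_6=0.
\end{equation}
This equation forces $\sigma_6=-\sigma_5$, because the first four coefficients add up to $8<10$. Reducing modulo $4$ then gives $\sigma_4=-\sigma_2$, and finally $\sigma_1=\sigma_5=-\sigma_3$. The closed sign patterns are thus exactly $(\sigma,\tau,-\sigma,-\tau,\sigma,-\sigma)$ with $\sigma,\tau\in\{-1,1\}$.

Suppose that blocks $1,\dots,i$ are closed, with second signs $\tau_1,\dots,\tau_i$. The signed sum after block $i$ is $D_i:=\sum_{j\le i}\tau_jx_j$; put $D_0:=0$. If block $i$ has first sign $\sigma$, the six signed sums during this block are
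\begin{gather*}
D_{i-1}+2\sigma M_i,\qquad D_i+(2\sigma+\tau_i)M_i,\qquad D_i+(-2\sigma+\tau_i)M_i,\\
D_i-2\sigma M_i,\qquad D_i+4\sigma M_i,\qquad D_i.
\end{gather*}
Since $|D_{i-1}|,|D_i|\le X<M_i$, the first five have signs $\sigma,\sigma,-\sigma,-\sigma,\sigma$. The block therefore costs
\[
12M_i+\sigma D_{i-1}+|D_i|\ \ge\ 12M_i-|D_{i-1}|+|D_i|,
\]
with equality for a suitable $\sigma$. These bounds telescope. If all blocks are closed, the least cost for given $\tau_1,\dots,\tau_q$ is $\Gamma+|\sum_i\tau_ix_i|$.

Otherwise, let $i$ be the first block that is not closed. The earlier blocks cost at least $12\sum_{j<i}M_j$. For block $i$, the left side of~\eqref{eq:closed} is a nonzero even integer, so the final envy is at least $2M_i-X-18\sum_{j>i}M_j>M_i$. The last thirteen rounds then cost more than $13M_i>12\sum_{j\ge i}M_j$, and the total exceeds $\Gamma$. This proves the theorem for $n=2$.

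\paragraph{More agents.}
Let the instance above have $m$ goods, prefix totals $P_1\le\dots\le P_m$, and optimal cost $\OPT_2$. For $n>2$, place $n-2$ goods of value $Y:=mP_m+1$ in front of it. In any allocation, the largest load is at least $Y$ in every round. The smallest load is $0$ in the first $n-2$ rounds and at most $P_m$ afterwards. So if one agent receives two of the new goods, the cost is at least $(n-2+m)Y+Y-mP_m>(n-2+m)Y$.

Now suppose that the new goods go to distinct agents. Moving all original goods held by these agents to one of the other two agents cannot raise the largest load or lower the smallest load in any round. After this move, the round of the $t$-th original good costs $Y-(P_t-c'_t)/2\le Y$, where $c'_t$ is the absolute difference between the loads of those two agents. The optimal cost is therefore
\[
(n-2+m)Y-\frac12\sum_{t=1}^mP_t+\frac12\OPT_2.
\]
It is an integer, so $\OPT_2\le\Gamma$ if and only if it is at most $\lfloor(n-2+m)Y-\frac12\sum_tP_t+\frac12\Gamma\rfloor$. \qed

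\section{Omitted Proofs from Section~\ref{sec:alg}}
\subsection{Proof of Theorem~\ref{thm:ptas}}\label{app:ptas}
Let $\delta:=\varepsilon/19$ and $h:=\lceil1/\delta\rceil$. The algorithm tries every sequence of at most $2^{h+2}$ distinct goods, with every choice of recipients for them. For each, it runs \ILF{} on the other goods and then appends the sequence. It returns the cheapest solution found. The running time is as stated.

If $\OPT=0$, all values are zero by~\eqref{eq:identity}, and there is nothing to prove. Otherwise, fix an optimal solution, with load vectors $\ell^0,\dots,\ell^m$ and envies $c_0,\dots,c_m$. For a vector $\ell$, let $\spr(\ell):=\max_i\ell_i-\min_i\ell_i$. This is a seminorm, it is invariant under permuting coordinates, and $c_t=\spr(\ell^t)$.

\paragraph{Choosing a scale.}
For $j\in[h]$, let $\eta_j:=2^{-j}\delta\,\OPT$, and let $k_j$ be the number of rounds with $c_t>\eta_j$. Then
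\[
\sum_{j=1}^hk_j\eta_j=\sum_{t=1}^m\ \sum_{j:\,\eta_j<c_t}\eta_j\le2\,\OPT.
\]
So for some $j$, the numbers $\eta:=\eta_j$ and $k:=k_j$ satisfy
\[
k\eta\le2\delta\,\OPT,\qquad\eta\le\delta\,\OPT,\qquad k\le2^{h+1}.
\]
Call round $t$ \emph{heavy} if $\max\{c_{t-1},c_t\}>\eta$, and \emph{light} otherwise. There are at most $2k\le2^{h+2}$ heavy rounds. We construct a solution that ends with the goods of these rounds, and that is among those tried by the algorithm.

\paragraph{Light rounds.}
Let $G'$ be the set of goods of the light rounds. Each of them has value $v(g_t)=\spr(\ell^t-\ell^{t-1})\le2\eta$. By Lemma~\ref{lem:greedy}, running \ILF{} on $G'$ ends with envy at most $2\eta$. Its smallest load is then at least $v(G')/n-2\eta$, so it costs at most $(1-\frac1n)v(G')+2\eta$.

In the optimal solution, consider a maximal run $r+1,\dots,s$ of light rounds, with goods of total value $V$. The average load rises by $V/n$ during the run, so $L_s-L_r\le V/n+c_r\le V/n+\eta$. Since $c_t\ge v(g_t)-(L_t-L_{t-1})$, the run costs at least $(1-\frac1n)V-\eta$. There are at most $2k+1$ such runs. The greedy phase therefore costs at most $(2k+3)\eta$ more than the light rounds of the optimal solution.

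\paragraph{Heavy rounds.}
We now replay the maximal runs of heavy rounds in their original order, keeping the invariant that the current load vector $\ell$ has $\spr(\ell)\le2\eta$ before each run. For a run $r+1,\dots,s$, we have $c_r\le\eta$, because $r=0$ or round $r$ is light. Relabel the recipients of this run so that the increments $\ell^s-\ell^r$ are ordered oppositely to $\ell$. The replay of round $t$ then costs at most
\[
\spr(\ell)+\spr(\ell^t-\ell^r)\le c_t+3\eta.
\]
If $s<m$, then round $s+1$ is light, so $c_s\le\eta$ and $\spr(\ell^s-\ell^r)\le2\eta$. In two oppositely ordered vectors, the differences between a given pair of coordinates have weakly opposite signs. The spread of their sum is thus at most the larger of the two spreads, and the invariant is preserved.

The replay costs at most $6k\eta$ more than the heavy rounds of the optimal solution. In total, the constructed solution costs at most
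\[
\OPT+(8k+3)\eta\le(1+19\delta)\,\OPT=(1+\varepsilon)\,\OPT.
\]
This completes the proof. \qed

\end{document}
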